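# The deviance after imputation under arbitrary ignorable missingness: its exact high-dimensional range and a sharp correction in normal linear models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Likelihood-ratio statistics and AIC are corrected after multiple imputation by a trace of the relative-increase-in-variance (RIV) matrix. The correction treats that matrix as fixed, but ignorability allows it to depend on the observed values. We determine what the RIV still implies about the deviance. The setting is the class of normal linear models with known covariance, $q$ parameters, infinitely many congenial imputations, and bounded RIV. As $q\to\infty$, we characterize all possible joint limits of the spectrum of the RIV and the distribution of the squared score over that spectrum. One equality and a one-parameter family of inequalities hold under every missing-at-random mechanism. Every pair that satisfies them occurs in some model under a sequential mechanism.

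This gives, to first order in $q$, the smallest valid critical value among continuous functions of the RIV's eigenvalue distribution and largest eigenvalue. It agrees with the trace correction exactly when all fractions of missing information are equal. We also obtain sharp worst-case biases, a sharp threshold for the failure of trace-corrected AIC against a simple null, and the best dimension-free constant for least squares under adaptive Gaussian designs with given eigenvalue bounds. The upper bounds extend to large-sample limits of regular likelihoods.

*Keywords:* multiple imputation, ignorability, likelihood-ratio test, information criterion, adaptive design

## 1 Introduction

An analyst who receives multiply imputed data wants the conclusions that the complete data would have supported. Waldman (n.d.) makes this a standard, the *complete-data replication principle*, and applies it to model comparison. At the null, the likelihood-ratio statistic formed from the averaged log-likelihood is too large by a trace of the RIV, and removing that trace recenters AIC. The same trace appears in the criterion of Shimodaira and Maeda (2018), and the eigenvalues of the RIV calibrate the tests of Chan (2022). These methods are attractive because one matrix summarizes the missing data and the mechanism needs no model.

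Ignorability, however, is a condition on the whole data set (Rubin, 1976; Seaman et al., 2013). It permits the values already collected to decide what is collected next, as in responsive surveys (Groves & Heeringa, 2006). The RIV is then random and may depend strongly on the score. That sampling distributions can change under ignorable missingness has been known since Rubin (1976). Large-sample theory commonly avoids the difficulty by letting units respond independently, as in the recent work of Chérief-Abdellatif and Näf (2026).

What, then, does the RIV determine when ignorability is the only assumption on the mechanism? We answer this for normal linear models with known covariance and bounded RIV, to first order in the number $q$ of parameters. A mechanism can steer the score toward the directions with the most missing information, and our main theorem describes exactly how far. Its bounds hold for every model in the class and every ignorable mechanism. Throughout, *sharp* means attained as $q\to\infty$ by some models in the class.

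The closest results concern adaptive regression. Lai and Wei (1982) bounded the least-squares deviance by the order of the logarithm of the largest design eigenvalue. Gaussian mixtures of likelihood ratios give log-determinant bounds (Abbasi-Yadkori et al., 2011; de la Peña et al., 2009). Whitehouse et al. (2023) give a bound whose dimension term is of order $q$ times the logarithm of the condition number. Lattimore (2023) showed that dimension and logarithmic factors are unavoidable. Deshpande et al. (2018) and Lin et al. (2023) studied the error that adaptivity causes in a single coefficient. To our knowledge, this literature identifies orders of magnitude but neither the attainable range nor the constants at a given condition number.

We borrow three ideas. The mixture method supplies the upper bounds, once it is extended to negative prior variances. Steering the design by the running error goes back to Lai and Wei (1982) and Lattimore (2023). The step that makes the bounds exact is an interpolation theorem for pairs of Hilbert spaces (Ameur, 2003), whose finite-dimensional case we prove in the form needed.

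The contributions are as follows.

1. **The exact range of the score.** Theorem 3.1 gives necessary and sufficient conditions for a limiting spectrum of the RIV and a limiting allocation of the score to occur together.
2. **A sharp replacement for the trace.** Proposition 3.1 gives an explicit critical value, valid to first order under every ignorable mechanism. No smaller continuous function of the eigenvalue distribution and the largest eigenvalue is valid.
3. **Sharp worst-case biases.** The bias can be a positive multiple of $q$ while the trace is $o(q)$. A test of a single constraint can also have a bias of order $q$. Propositions 3.2 and 3.3 give the constants.
4. **A threshold for AIC.** Against a simple null with $q\to\infty$, trace-corrected AIC replicates complete-data selection if every fraction of missing information stays below a threshold near 29.6%. Above it, the criterion can overfit with probability tending to one (Proposition 3.4).
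5. **Two extensions.** The upper bounds apply to large-sample limits of regular likelihoods, and the whole characterization applies to adaptive Gaussian regression (Propositions 3.5 and 3.6).

Section 2 fixes notation, Section 3 contains the results and proofs, and Section 4 states their limits.

## 2 Background and notation

**The model.** The vector $Y$ lists all cells of the complete data, and $Y\sim N(X\theta,\Sigma)$ with $\theta\in\mathbb R^q$. The matrix $X$ has full column rank, and $\Sigma$ is known and nonsingular. We choose coordinates in which the true parameter is $0$ and the complete-data information is $I$. The complete-data score is then $S=X^\top\Sigma^{-1}Y\sim N(0,I)$. If $o$ is the set of observed cells, the observed-data score and information are
$$
Z=X_o^\top\Sigma_{oo}^{-1}Y_o,\qquad J=X_o^\top\Sigma_{oo}^{-1}X_o .
$$
We assume that $J$ is nonsingular. The symbol $\preceq$ denotes the positive semidefinite order.

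**Ignorability.** A mechanism is missing at random (MAR) if, for every $o$, the conditional probability of pattern $o$ given $Y$ is a function of $Y_o$. We take this function to be free of $\theta$, so the mechanism is ignorable. A mechanism is *sequential* if it reveals cells in waves, choosing each wave from the values revealed earlier. Sequential mechanisms are MAR.

Under MAR the missing cells have the same conditional law as under a fixed pattern. Given the observed data, therefore, $S\sim N(Z,I-J)$. With $\xi\sim N(0,I)$ independent of $(Z,J)$, this gives
$$
0\prec J\preceq I,\qquad Z+(I-J)^{1/2}\xi\sim N(0,I). \tag{1}
$$
We call any random pair satisfying Equation 1 *completable*. Our upper bounds use nothing else. Taking second moments shows that $\mathbb E ZZ^\top=\mathbb EJ$.

**The RIV and the deviance.** In these coordinates the RIV is
$$
\Omega=J^{-1}-I .
$$
Its eigenvalues are $r_1,\dots,r_q$, with orthonormal eigenvectors $v_j$ and maximum $\rho_q$. The fractions of missing information are $r_j/(1+r_j)$.

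The observed-data estimate is $\hat\theta=J^{-1}Z$. Imputation at a parameter value $\tilde\theta$ gives $S$ the conditional mean $Z+(I-J)\tilde\theta$. This averages to $\hat\theta$, whether $\tilde\theta$ equals $\hat\theta$ or is drawn from the flat-prior posterior. The log-likelihood averaged over infinitely many imputations is therefore $\bar Q_\infty(\theta)=\text{const}-\tfrac12|\theta-\hat\theta|^2$. Its likelihood-ratio statistic for the true value, and that of the observed-data likelihood, are
$$
D=Z^\top(I+\Omega)^2Z,\qquad D_{\rm obs}=Z^\top(I+\Omega)Z .
$$
For a true linear null with $k$ constraints, the statistic based on $\bar Q_\infty$ is $D_\perp=|P\hat\theta|^2\le D$. Here $P$ projects orthogonally onto the tested directions.

If the pattern is independent of $Y$, then $\mathbb E[D\mid J]=q+\operatorname{tr}\Omega$ and $\mathbb E[D_\perp\mid J]=k+\operatorname{tr}(P\Omega)$. These are the trace corrections in Proposition 5.1 of Waldman (n.d.).

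**Two spectra.** Define
$$
\nu_q=\frac1q\sum_j\delta_{r_j},\qquad \mu_q=\frac1q\sum_j(v_j^\top Z)^2\,\delta_{r_j}.
$$
The analyst sees $\nu_q$. The measure $\mu_q$ records where the score lies, and it determines both deviances. For example, $D/q=\int(1+x)^2\,d\mu_q$. Convergence of measures means weak convergence.

**A comparison measure.** For a probability measure $\nu$ on $[0,\infty)$, let $\nu^\sharp$ be the measure on $(0,\infty)$ with density $\nu([0,x])/(1+x)^2$. Its total mass is $\int(1+y)^{-1}d\nu(y)\le1$. For $\kappa>0$ put
$$
K_\mu(\kappa)=\int\frac{x}{x+\kappa}\,d\mu(x),\qquad
h(\kappa,y)=\int_y^\infty\frac{x}{x+\kappa}\,\frac{dx}{(1+x)^2},
$$
and extend both to $\kappa=0$ by continuity. Then $K_{\nu^\sharp}(\kappa)=\int h(\kappa,y)\,d\nu(y)$. For $\kappa\ne0,1$,
$$
h(\kappa,y)=\frac{\kappa}{(\kappa-1)^2}\log\frac{y+\kappa}{y+1}-\frac1{(\kappa-1)(1+y)} .
$$
The function $h$ is continuous, positive, and decreasing in each argument, with $h(0,y)=1/(1+y)$. Also, $\kappa K_\mu(\kappa)$ increases to $\int x\,d\mu$ as $\kappa\to\infty$. For $\mu=\nu^\sharp$ this limit is infinite.

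## 3 Derivations

The first part proves the characterization. The next two apply it to testing and to selection, and the last goes beyond the normal missing-data model.

### Setup and main theorem

Fix $r\in(0,\infty)$. Let $\mathcal F_r$ be the set of pairs $(\nu,\mu)$, with $\nu$ a probability measure and $\mu$ a finite positive measure on $[0,r]$, such that
$$
\mu([0,r])=\int\frac{d\nu(y)}{1+y},\qquad K_\mu(\kappa)\le K_{\nu^\sharp}(\kappa)\quad\text{for all }\kappa>0. \tag{2}
$$

**Theorem 3.1 (Exact range of the score).**

(i) *For every $q$ and every completable pair with $\Omega\preceq rI$ almost surely, $(\mathbb E\nu_q,\mathbb E\mu_q)\in\mathcal F_r$.*

(ii) *Along any sequence of such pairs with $q\to\infty$, $(\nu_q,\mu_q)$ is tight, and every limit in distribution lies in $\mathcal F_r$ almost surely.*

(iii) *For every $(\nu,\mu)\in\mathcal F_r$ there are normal linear models with $q\to\infty$ and sequential mechanisms such that $\Omega\preceq rI$ always and $(\nu_q,\mu_q)\to(\nu,\mu)$ in probability.*

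The functions $x/(x+\kappa)$ are the building blocks of Löwner's (1934) representation of operator monotone functions. Equation 2 thus compares $\mu$ with $\nu^\sharp$ in a matrix analogue of the stochastic order. The proof explains why. One mechanism produces the allocation $\nu^\sharp$, and all the others are reached from it by revealing more data, which lowers $\Omega$ in the matrix order.

**Lemma 3.1 (Gaussian tilts of either sign).** *Let $(Z,J)$ be completable and let $T\succ-I$ be a fixed symmetric matrix. Put*
$$
\Lambda_T=Z^\top(I+TJ)^{-1}TZ-\log\det(I+TJ),\qquad U=|Z|^2-\operatorname{tr}J .
$$
*Then $\mathbb Ee^{\Lambda_T/2}=1$, $\mathbb EU=0$, and $\mathbb EU^2\le2q$. In particular, $\mathbb E\Lambda_T\le0$ and $\Pr(\Lambda_T>t)\le e^{-t/2}$.*

*Proof.* Let $S=Z+H^{1/2}\xi$ with $H=I-J$, and let $A=(I+T)^{-1}T\prec I$. Since $S$ is standard normal and $I-A=(I+T)^{-1}$, the variable $\det(I+T)^{-1/2}\exp(S^\top AS/2)$ has mean one. Its conditional mean given $(Z,J)$ is
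$$
\det(I+T)^{-1/2}\det(I-AH)^{-1/2}\exp\{\tfrac12Z^\top(I-AH)^{-1}AZ\}.
$$
This equals $e^{\Lambda_T/2}$, because $(I+T)(I-AH)=I+TJ$. Next, $U=\mathbb E[|S|^2-q\mid Z,J]$, and $|S|^2$ has variance $2q$. Jensen's and Markov's inequalities give the last two claims. ∎

*Proof of Theorem 3.1 (i) and (ii).* Fix $\kappa>0$ with $\kappa\ne1$, and write $\tau=\kappa-1>-1$. In the variable $\lambda=1/(1+x)$, the function $x/(x+\kappa)$ becomes
$$
g_\kappa(\lambda)=\frac{1-\lambda}{1+\tau\lambda}=\frac{\kappa}{\tau^2}\cdot\frac{\tau}{1+\tau\lambda}-\frac1\tau ,
\qquad h(\kappa,y)=\int_0^{1/(1+y)}g_\kappa(\lambda)\,d\lambda. \tag{3}
$$
Consequently,
$$
qK_{\mu_q}(\kappa)-\sum_jh(\kappa,r_j)=\frac{\kappa}{\tau^2}\Lambda_{\tau I}-\frac U\tau. \tag{4}
$$
The masses of $\mu_q$ and $\nu_q^\sharp$ differ by $U/q$. Taking expectations proves (i), with $\kappa=1$ following by continuity.

The measures live on $[0,r]$ and have expected mass at most one, so they are tight. By Lemma 3.1, $U/q$ tends to zero in probability. So does the positive part of Equation 4 divided by $q$. Every limit therefore satisfies Equation 2 almost surely for all rational $\kappa\ne1$, and hence for all $\kappa$. ∎

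The converse needs two more lemmas. Define a *wave scheme* by independent vectors $\xi_1,\dots,\xi_N\sim N(0,I_q)$ and matrices $A_l\succeq0$ with $\sum_l A_l\preceq I$, where $A_l$ is a measurable function of $\xi_1,\dots,\xi_{l-1}$. Its score and information are
$$
Z=\sum_lA_l^{1/2}\xi_l,\qquad J=\sum_lA_l .
$$

**Lemma 3.2 (Wave schemes as missing data).** *The pair $(Z,J)$ of a wave scheme is an almost sure limit of pairs distributed as the score and information of a sequential mechanism in a normal linear model. The information matrices converge uniformly.*

*Proof.* For $\eta\in(0,1)$, replace $A_l$ by $(1-\eta)A_l+\eta I/(N+1)$. Round the result to a finite set of symmetric matrices, with operator-norm error at most $\eta/(N+1)^2$. The new matrices $B_l$ are positive definite and satisfy $\sum_l B_l\prec I$. Their score and information converge as claimed when $\eta\to0$.

The possible sequences $(B_1,\dots,B_l)$ are the nodes of a finite tree. The complete data will consist of $S\sim N(\theta,I)$ and one $q$-vector for each node. For a node whose ancestors carry $Y_1,\dots,Y_{l-1}$, put $H=I-\sum_{j<l}B_j$ and
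$$
Y_l=B_lH^{-1}\Big(S-\sum_{j<l}Y_j\Big)+\varepsilon,\qquad \varepsilon\sim N(0,\;B_l-B_lH^{-1}B_l).
$$
Each node receives its own independent $\varepsilon$. Its covariance is positive definite because $0\prec B_l\prec H$. The complete data therefore follow a normal linear model with nonsingular covariance. The vector $S$ is sufficient, so the complete-data information is $I$.

Along a fixed path, induction on $l$ shows that $Y_1,\dots,Y_l$ and $S-\sum_{j\le l}Y_j$ are independent. Their laws are $N(B_j\theta,B_j)$ and $N((H-B_l)\theta,H-B_l)$. Observing the vectors on one path thus gives score $\sum_lY_l$ and information $\sum_lB_l$.

The mechanism walks down the tree. It reveals $Y_l$, computes $\xi_l=B_l^{-1/2}Y_l$, and uses $\xi_1,\dots,\xi_l$ to choose the next node. At $\theta=0$ these $\xi_l$ are independent standard normal vectors, as required. ∎

The next lemma is a finite-dimensional form of the theorem of Ameur (2003). The proof follows his method of factoring a rational function.

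**Lemma 3.3 (Interpolation).** *Let $m_0,m_1$ be positive measures with finite, disjoint supports in $[0,\infty)$ and equal total mass. Suppose that $K_{m_1}\le K_{m_0}$ on $(0,\infty)$ and $\int x\,dm_1<\int x\,dm_0$. Then there is a real linear map $\Gamma:L^2(m_0)\to L^2(m_1)$ such that $\Gamma1=1$ and, for all $f$,*
$$
\int(\Gamma f)^2dm_1\le\int f^2dm_0,\qquad \int x(\Gamma f)^2dm_1\le\int xf^2dm_0 . \tag{5}
$$

*Proof.* Let $m_i$ have $n_i$ atoms. Put $\sigma=m_1-m_0$ and $G(z)=\int(x-z)^{-1}d\sigma(x)$. Equality of the masses gives
$$
\kappa G(-\kappa)=K_{m_0}(\kappa)-K_{m_1}(\kappa)\ge0\quad(\kappa>0).
$$
It also gives $G(z)=az^{-2}+O(z^{-3})$ at infinity, with $a=-\int x\,d\sigma>0$. Hence $G$ has $n_0+n_1$ simple poles and $n_0+n_1-2$ zeros, counted with multiplicity.

Call a real zero *falling* if $G$ passes there from positive to negative values, and *rising* in the opposite case. Falling zeros are nonnegative. The function $G$ is positive at both ends of the real line. It passes from positive to negative at each atom of $m_1$, and the other way at each atom of $m_0$. The number of falling zeros minus the number of rising zeros is therefore $n_0-n_1$.

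Let $d$ be the monic polynomial with the following zeros. It has each zero of $G$ in the open upper half-plane, with full multiplicity. It has each real zero of multiplicity $j$ with multiplicity $\lceil j/2\rceil$ if that zero is falling, and $\lfloor j/2\rfloor$ otherwise. Then
$$
2\deg d=(n_0+n_1-2)+(n_0-n_1),\qquad\text{so}\qquad\deg d=n_0-1 .
$$

Take $f=p/d$, where $p$ is a complex polynomial of degree at most $n_0-1$, and write $f^*(z)=\overline{f(\bar z)}$. The product $Gff^*$ has only simple poles, located at atoms or at falling zeros $\zeta$. It vanishes at infinity, and $ff^*\ge0$ on the real line. Thus
$$
G(z)f(z)f^*(z)=\int\frac{|f(x)|^2}{x-z}\,d\sigma(x)+\sum_\zeta\frac{a_\zeta}{\zeta-z},\qquad a_\zeta\ge0 .
$$
Comparing the coefficients of $z^{-1}$ and $z^{-2}$ yields
$$
\int|f|^2d\sigma=-\sum_\zeta a_\zeta\le0,\qquad
\int x|f|^2d\sigma=-\sum_\zeta\zeta a_\zeta-a|f(\infty)|^2\le0 .
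$$

By Lagrange interpolation, each real function on the $n_0$ atoms of $m_0$ extends to exactly one such $f$. Let $\Gamma$ send it to the real part of $f$ on the atoms of $m_1$. Equation 5 follows, and $p=d$ gives $\Gamma1=1$. ∎

We also use one matrix fact. Let $J_0=(I+\Omega_0)^{-1}\oplus0$ with $\Omega_0\succeq0$. If $\Omega\succeq0$ and its diagonal block on the first summand is at most $\Omega_0$, then
$$
J_0\preceq(I+\Omega)^{-1}. \tag{6}
$$
Indeed, $J_0^{1/2}(I+\Omega)J_0^{1/2}\preceq I$, and this matrix has the same eigenvalues as $(I+\Omega)^{1/2}J_0(I+\Omega)^{1/2}$.

*Proof of Theorem 3.1 (iii).* There are three steps.

*Step 1: discretization.* Fix $\epsilon\in(0,1)$ and let $\pi(\lambda)=\nu\{y:1/(1+y)\ge\lambda\}$. In the variable $\lambda$, the measure $\nu^\sharp$ has density $\pi$ on $(0,1)$. For an integer $L$ and $l=1,\dots,L$, put
$$
\Delta=\frac1{L+1},\qquad \pi_l=\pi((l-1)\Delta),\qquad x_l=\frac1{l\Delta}-1>0,\qquad m_0=\sum_l\Delta\pi_l\,\delta_{x_l}.
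$$
Discard any indices with $\pi_l=0$. Both $\pi$ and $g_\kappa$ are monotone with values in $[0,1]$. A Riemann-sum estimate therefore gives $|K_{m_0}(\kappa)-K_{\nu^\sharp}(\kappa)|\le3\Delta$ for all $\kappa\ge0$.

Choose $\kappa_0$ with $\kappa_0K_{\nu^\sharp}(\kappa_0)>r$. Take $L$ so large that
$$
\kappa_0K_{m_0}(\kappa_0)>r,\qquad K_{m_0}\ge(1-\epsilon)K_{\nu^\sharp}\ \text{ on }[0,\kappa_0],\qquad L\Delta>\frac1{1+r}.
$$
For $\kappa\ge\kappa_0$ we have $\kappa K_{m_0}(\kappa)>r\ge\kappa K_\mu(\kappa)$. Together with Equation 2, this shows that $K_{m_0}\ge(1-\epsilon)K_\mu$ everywhere. The value at $\kappa=0$ shows that $m_0$ has at least the mass of $(1-\epsilon)\mu$.

Move the mass of $(1-\epsilon)\mu$ to the left, by at most $\epsilon$, onto a finite subset of $[0,r)$ that contains no $x_l$. Then add mass at $0$ to match the total mass of $m_0$. Call the result $m_1$. We have $K_{m_1}\le K_{m_0}$ and $\int x\,dm_1\le r<\int x\,dm_0$, so Lemma 3.3 supplies a map $\Gamma$.

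*Step 2: each piece of the score is left where it arises.* Fix a subspace $W_0\subset\mathbb R^q$ whose dimension is the number of atoms of $m_1$. Fix subspaces $W_0^\perp=E_1\supseteq E_2\supseteq\cdots$ with $\dim E_l/q\to\pi_l$, taking $E_l=W_0^\perp$ whenever $\pi_l=1$.

In wave $l$, let $\Pi_l$ be the orthogonal projection onto $E_l\cap\{u_1,\dots,u_{l-1}\}^\perp$, and set
$$
A_l=\Delta\Pi_l,\qquad u_l=\Pi_l\xi_l/|\Pi_l\xi_l| .
$$
So no later wave in this step collects information along an earlier score increment.

The ranges of the $\Pi_l$ decrease. The vector $u_l$ lies in the first $l$ ranges and is orthogonal to the later ones. Hence the $u_l$ are orthonormal, and $J_0=\sum_lA_l$ satisfies
$$
J_0u_l=l\Delta\,u_l=u_l/(1+x_l).
$$
Given the past, $|\Pi_l\xi_l|^2$ is chi-squared with $\pi_lq+o(q)$ degrees of freedom. The score collected so far, divided by $\sqrt q$, is therefore $\sum_l\sqrt{\Delta\pi_l}\,u_l+o_p(1)$.

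Identify $W_1=\operatorname{span}\{u_l\}$ with $L^2(m_0)$ by sending $u_l$ to the normalized indicator of $x_l$. The normalized score becomes the constant function $1$, up to $o_p(1)$. On $W_1$ the matrix $J_0$ is multiplication by $1/(1+x)$, and on $W_0$ it is zero.

*Step 3: one wave of bounded rank.* The map
$$
Vf=\big(\Gamma f,\ (I-\Gamma^*\Gamma)^{1/2}f\big)
$$
is an isometry from $L^2(m_0)$ into $L^2(m_1)\oplus L^2(m_0)$. Equality of the masses gives $V1=(1,0)$. The target space has the dimension of $W=W_1\oplus W_0$. We may therefore identify it with $W$ so that $V$ is the inclusion of $W_1$.

Let $\Omega_W$ be multiplication by $x$ on $L^2(m_1)$ and zero on the other summand. By Equation 5, its diagonal block on $W_1$ is at most multiplication by $x$. Equation 6 then shows that $(I+\Omega_W)^{-1}-J_0|_W\succeq0$. Use this difference, extended by zero on $W^\perp$, as the last wave.

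The total information is at most $I$, and the RIV on $W$ is $\Omega_W$. The last wave has bounded rank, so it changes the score by $O_p(1)$. The spectral measure of $(1,0)$ under $\Omega_W$ is $m_1$. Hence $\mu_q\to m_1$ in probability.

The limiting eigenvalue distribution of $J$ is that of $J_0$. It is obtained from the law of $1/(1+y)$ under $\nu$ by moving each point at most $\Delta$.

It remains to bound the RIV. Let $l_0$ be the first index with $l_0\Delta>1/(1+r)$. Then $\pi_{l_0}=1$, so $W^\perp$ lies in the range of $\Pi_{l_0}$, and $J\succeq l_0\Delta I$ there. On $W$, the eigenvalues of the RIV are zero or atoms of $m_1$. Thus $\rho_q$ is bounded by a constant smaller than $r$.

For each large $q$, apply Lemma 3.2 with $\eta$ small enough to preserve these limits and the bound $\Omega\preceq rI$. Letting $\epsilon\to0$ and $L\to\infty$ sufficiently slowly with $q$ completes the proof. ∎

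### Likelihood-ratio comparison

The theorem turns worst-case questions about the deviance into linear programs over $\mathcal F_r$. The one for $D$ has an explicit solution. For $\rho\in[0,r]$ and a probability measure $\nu$ on $[0,\rho]$, define
$$
F(\nu,\rho)=\int\frac{d\nu(y)}{1+y}+(2+\rho)\min_{\kappa\ge0}\,(\rho+\kappa)K_{\nu^\sharp}(\kappa).
$$
The corresponding observable quantity is
$$
C(\Omega)=qF(\nu_q,\rho_q)=\operatorname{tr}(I+\Omega)^{-1}+(2+\rho_q)\min_{\kappa\ge0}\,(\rho_q+\kappa)\sum_jh(\kappa,r_j). \tag{7}
$$

**Proposition 3.1 (The smallest valid critical value).**

(i) *For completable pairs with $\Omega\preceq rI$ and $q\to\infty$, $\Pr\{D>C(\Omega)+\epsilon q\}\to0$ for every $\epsilon>0$.*

(ii) *Let $\tilde F$ be continuous on the domain of $F$ and smaller than $F$ at some $(\nu,\rho)$ with $\rho>0$. Then there are normal linear models and sequential mechanisms with $\Omega\preceq rI$ for which $\Pr\{D>q\tilde F(\nu_q,\rho_q)\}\to1$.*

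(iii) *For every $\Omega\succeq0$,*
$$
C(\Omega)\ge q+\operatorname{tr}\Omega+2(q\rho_q-\operatorname{tr}\Omega).
$$
*Moreover, $C(\Omega)=q+\operatorname{tr}\Omega$ if and only if all the $r_j$ are equal.*

*Proof.* For $\kappa>0$ and $x\in[0,\rho]$,
$$
(1+x)^2\le1+(2+\rho)(\rho+\kappa)\frac{x}{x+\kappa}. \tag{8}
$$
Hence $\int(1+x)^2d\mu\le F(\nu,\rho)$ whenever $\mu$ is supported on $[0,\rho]$ and satisfies Equation 2.

The quantity minimized in $F$ is at most $r$ at $\kappa=0$. It is always at least $\kappa h(\kappa,r)$, which tends to infinity. The minimum can therefore be taken over one fixed compact interval, so $F$ is continuous. Part (i) follows from Theorem 3.1 (ii), applied along subsequences on which $(\nu_q,\mu_q,\rho_q)$ converges in distribution.

For (ii), put $\beta=\rho^{-1}\min_\kappa(\rho+\kappa)K_{\nu^\sharp}(\kappa)$. This is positive, and the choice $\kappa=0$ shows that it is at most the mass of $\nu^\sharp$. Let $\mu$ place mass $\beta$ at $\rho$ and the rest of that mass at $0$. Then $K_\mu(\kappa)=\beta\rho/(\rho+\kappa)\le K_{\nu^\sharp}(\kappa)$, so $(\nu,\mu)\in\mathcal F_\rho$. Also $\int(1+x)^2d\mu=F(\nu,\rho)$. Theorem 3.1 (iii), with $\rho$ in place of $r$, gives $\nu_q\to\nu$ and $D/q\to F(\nu,\rho)$. The atom of $\mu$ at $\rho$ forces $\rho_q\to\rho$, which proves (ii).

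For (iii), the image of $\nu^\sharp$ under $x\mapsto\min(x,\rho)$ satisfies Equation 2. Its integral of $(1+x)^2$ is $\int(1+2\rho-y)\,d\nu(y)$, which proves the inequality. If all eigenvalues equal $\rho_q$, then $\kappa=0$ in Equation 7 gives the matching upper bound $q(1+\rho_q)$. ∎

Equal fractions of missing information were a simplifying assumption in the test of Meng and Rubin (1992). Part (iii) gives them a second role. They are exactly the case in which the trace correction equals the worst-case correction.

The same argument gives a conservative test for every $q$, with no prior bound on $\Omega$. Fix a finite set $\mathcal K\subset(0,\infty)\setminus\{1\}$ and put $u=2\sqrt{q/\alpha}$. Combine Equations 4 and 8 with Lemma 3.1, using Chebyshev's inequality for $U$ and a union bound over $\mathcal K$. With probability at least $1-\alpha$,
$$
D\le\operatorname{tr}J+u+(2+\rho_q)\min_{\kappa\in\mathcal K}(\rho_q+\kappa)\Big\{\sum_jh(\kappa,r_j)+\frac{u}{|\kappa-1|}+\frac{2\kappa\log(2|\mathcal K|/\alpha)}{(\kappa-1)^2}\Big\}.
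$$

We next maximize over the spectrum. Write $h_0(\kappa)=h(\kappa,0)=(\kappa\log\kappa-\kappa+1)/(\kappa-1)^2$, and define
$$
b(r)=\min_{\kappa\ge0}\,(r+\kappa)h_0(\kappa),\qquad c(r)=\min_{\kappa\ge0}\,\tfrac14(r+\kappa)^2h_0(\kappa). \tag{9}
$$

**Proposition 3.2 (Worst-case bias).** *For every $q$ and every completable pair with $\Omega\preceq rI$,*
$$
\mathbb ED-q\le q(2+r)b(r),\qquad \mathbb ED_{\rm obs}-q\le q\,b(r).
$$
*Neither constant can be lowered. There are normal linear models and sequential mechanisms with $\Omega\preceq rI$ for which, in probability as $q\to\infty$,*
$$
D/q\to1+(2+r)b(r),\qquad D_{\rm obs}/q\to1+b(r),\qquad \operatorname{tr}\Omega/q\to0 .
$$

*Proof.* For $D$, use Equation 8 with $\rho=r$. For $D_{\rm obs}$, use $x\le(r+\kappa)x/(x+\kappa)$ on $[0,r]$. In both cases apply Theorem 3.1 (i) and the bound $h(\kappa,y)\le h_0(\kappa)$.

For attainment, apply Theorem 3.1 (iii) to $\nu=\delta_0$ and $\mu=\beta\delta_r+(1-\beta)\delta_0$ with $\beta=b(r)/r$. Fatou's lemma then shows that the bounds on the means are sharp. ∎

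With a fixed pattern, the bias of a nested comparison involves only the tested directions and is at most $kr$. Under ignorability alone, the retained parameters contribute too.

**Proposition 3.3 (Few constraints, many parameters).** *For completable pairs with $\Omega\preceq rI$ and true linear nulls with $k=o(q)$ constraints,*
$$
\limsup_{q\to\infty}\mathbb ED_\perp/q\le c(r).
$$
*With $k=1$, there are normal linear models and sequential mechanisms with $\Omega\preceq rI$ for which $D_\perp/q\to c(r)>0$ in probability.*

*Proof.* Index the tested block by $1$ and the retained block by $0$. Fix $s>0$ and $\kappa>0$ with $\tau=\kappa-1\ne0$. Let $T$ equal $sI$ on block $1$ and $\tau I$ on block $0$. Put
$$
B=(J_{11}+s^{-1}I)^{-1},\qquad J_s=J_{00}-J_{01}BJ_{10},\qquad \tilde Z=Z_0-J_{01}BZ_1 .
$$
Block elimination gives
$$
\Lambda_T=Z_1^\top BZ_1+\tau\tilde Z^\top(I+\tau J_s)^{-1}\tilde Z-\log\det(I+sJ_{11})-\log\det(I+\tau J_s).
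$$
Since $\mathbb E\Lambda_T\le0$,
$$
\mathbb E\,\tau\tilde Z^\top(I+\tau J_s)^{-1}\tilde Z\le\mathbb E\log\det(I+\tau J_s)+k\log(1+s).
$$

We have $|\tilde Z-Z_0|\le(1+r)|Z_1|$ and $\mathbb E|Z_1|^2\le k$. Also $\mathbb E|Z_0|^2=\mathbb E\operatorname{tr}J_{00}$, while $0\preceq J_s\preceq J_{00}\preceq I$ and $J_{00}-J_s$ has rank at most $k$. It follows that $\mathbb E|\tilde Z|^2=\mathbb E\operatorname{tr}J_s+o(q)$. Equation 3 and $0\le g_\kappa\le1$ now give
$$
\mathbb EZ_0^\top g_\kappa(J_s)Z_0\le qh_0(\kappa)+o(q).
$$

The matrix $J_s$ is within $(1+r)^2/s$, in operator norm, of the Schur complement $J_{00}-J_{01}J_{11}^{-1}J_{10}=(I+\Omega_{00})^{-1}$. By the resolvent identity, $g_\kappa$ is Lipschitz in that norm on matrices between $0$ and $I$. Letting $q\to\infty$ and then $s\to\infty$ yields
$$
\limsup_q\ q^{-1}\,\mathbb EZ_0^\top\Omega_{00}(\Omega_{00}+\kappa I)^{-1}Z_0\le h_0(\kappa).
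$$

The retained block of $\Omega^2\preceq r\Omega$, together with $(r-x)(x+\kappa)\le(r+\kappa)^2/4$, shows that
$$
\Omega_{01}\Omega_{10}\preceq\Omega_{00}(rI-\Omega_{00})\preceq\tfrac14(r+\kappa)^2\,\Omega_{00}(\Omega_{00}+\kappa I)^{-1}.
$$
Finally, $D_\perp=|(I+\Omega_{11})Z_1+\Omega_{10}Z_0|^2$ has mean $\mathbb E|\Omega_{10}Z_0|^2+o(q)$. Minimizing over $\kappa$ proves the upper bound.

For attainment, note that $h_0'(0+)=-\infty$. The minimum defining $c(r)$ is therefore reached at an interior point $\kappa_*$. With $x=(r-\kappa_*)/2$, stationarity reads
$$
h_0(\kappa_*)+(x+\kappa_*)h_0'(\kappa_*)=0 .
$$
Because $(\kappa h_0)'>0$ and $h_0'<0$, we have $0<x<r$. Moreover, with $t=1/(x+\kappa)$,
$$
(x+\kappa)h_0(\kappa)=\int_0^\infty\frac{y}{1+(y-x)t}\,\frac{dy}{(1+y)^2},
$$
which is convex in $t$. Its stationary point $\kappa_*$ is thus a global minimum. Hence $b(x)=(x+\kappa_*)h_0(\kappa_*)$ and $(r-x)b(x)=c(r)$.

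Leave the tested unit vector $e$ unobserved. In the retained block, run Steps 1–3 with $\nu=\delta_0$ and $\mu=\beta\delta_x+(1-\beta)\delta_0$, where $\beta=b(x)/x$. Keep the positive atom of $\mu$ as a single atom $x'$ of $m_1$, with mass $\beta'$. The resulting RIV $\Omega_0$ has a unit eigenvector $v$ with eigenvalue $x'$, and $(v^\top Z)^2/q\to\beta'$. For $r'\in(x',r)$, set
$$
w=\sqrt{x'/r'}\,v+\sqrt{1-x'/r'}\,e,\qquad \Omega=(\Omega_0\oplus0)-x'vv^\top+r'ww^\top .
$$
This matrix is positive semidefinite, has eigenvalues below $r$, and has retained block $\Omega_0$. By Equation 6, it is reached by one further wave, of rank at most two. Then $D_\perp/q\to x'(r'-x')\beta'$. This limit can be made arbitrarily close to $(r-x)b(x)=c(r)$. Lemma 3.2 and a diagonal choice finish the proof. ∎

A one-constraint test calibrated by the RIV refers $D_\perp$ to $(1+\Omega_{11})\chi^2_1$, so its critical value is bounded. For every $r>0$, its size can therefore tend to one as $q$ grows. Table 1 shows the magnitudes.

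**Table 1.** *Worst-case bias divided by $q$, rounded from Equation 9. With a fixed pattern, the three bias columns would be at most $r$, equal to $0$, and $o(1)$.*

| $r$ | Largest fraction of missing information | $D$: $(2+r)b(r)$ | $D_{\rm obs}$: $b(r)$ | One constraint: $c(r)$ |
|---|---|---|---|---|
| 0.25 | 20% | 0.56 | 0.25 | 0.016 |
| 0.5 | 33% | 1.22 | 0.49 | 0.062 |
| 1 | 50% | 2.69 | 0.90 | 0.24 |
| 3 | 75% | 9.65 | 1.93 | 1.87 |
| 9 | 90% | 35.8 | 3.26 | 11.6 |

### Information-criterion selection

Compare the true model $\theta=0$ with the model that frees all $q$ parameters. Complete-data AIC chooses the larger model when $\chi^2_q>2q$, so it is right with probability tending to one. The trace-corrected criterion of Waldman (n.d., Equation 21) chooses the larger model when $D>2q+\operatorname{tr}\Omega$.

The function $(2+r)b(r)$ is continuous and increases strictly from $0$ to infinity. Let $r_*$ solve $(2+r_*)b(r_*)=1$. Numerically, $r_*\approx0.420$, which is a fraction of missing information of about $0.296$.

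**Proposition 3.4 (When the trace suffices).** *Consider this comparison in normal linear models with $\Omega\preceq rI$ and $q\to\infty$.*

(i) *If $r<r_*$, trace-corrected AIC selects the true model with probability tending to one under all MAR mechanisms.*

(ii) *If $r>r_*$, it selects the true model with probability tending to zero for some models and sequential mechanisms.*

(iii) *For every $r$, replacing $\operatorname{tr}\Omega$ by $C(\Omega)-q$ gives a criterion that selects the true model with probability tending to one under all MAR mechanisms.*

*Proof.* Since $C(\Omega)\le q\{1+(2+r)b(r)\}$, part (i) follows from Proposition 3.1 (i). The sequence in Proposition 3.2 proves (ii). The criterion in (iii) errs only if $D>C(\Omega)+q$, and Proposition 3.1 (i) applies again. ∎

### Other likelihoods and adaptive designs

The upper bounds also cover models that estimate a covariance. Fix $q$. Let the $n$ rows be independent and identically distributed, with finitely many possible row patterns $a$. Write $\ell$ for the log density of a complete row, $\ell_a$ for that of its observed part $x_a$, and $Q_a(\theta\mid\theta')=\mathbb E_{\theta'}[\ell(\theta)\mid x_a]$. Let $s=\nabla\ell(0)$. We assume the following.

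- **R1.** $\mathbb Es=0$ and $\mathbb Ess^\top=-\mathbb E\nabla^2\ell(0)=I$.
- **R2.** Near zero, $\nabla^2\ell_a(\theta)$ and $\nabla_\theta^2Q_a(\theta\mid\theta')$ are continuous in the parameters and dominated by integrable functions. The function $Q_a$ can be differentiated twice in $\theta$ under the integral.
- **R3.** Near zero, $\nabla_\theta Q_a(\theta\mid\theta')=\nabla\ell_a(\theta')$ at $\theta=\theta'$. At zero, $-\nabla^2\ell_a=\mathbb E[-\nabla^2\ell\mid x_a]-\operatorname{Var}(s\mid x_a)$ (Louis, 1982).

Let $\sqrt nZ_n$ and $nJ_n$ be the gradient and negative Hessian of the observed-data log-likelihood at zero.

**Proposition 3.5 (Regular likelihoods).** *Assume R1–R3, arbitrary MAR mechanisms on the whole data matrix, and $\Pr\{J_n\succeq I/(1+r)\}\to1$. Then $(Z_n,J_n)$ is tight, and each of its limits is completable with $\Omega\preceq rI$. With probability tending to one, the observed-data likelihood has a $\sqrt n$-consistent local maximizer $\hat\theta$. For imputation at $\hat\theta$,*
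$$
2\{\bar Q_\infty(\hat\theta)-\bar Q_\infty(0)\}=Z_n^\top J_n^{-2}Z_n+o_p(1).
$$

*Proof.* Under MAR the rows are conditionally independent given the observed data, and each has its fixed-pattern conditional law. So $Z_n$ is the conditional mean of $S_n=n^{-1/2}\sum_is_i$ and is tight.

The average of $-\nabla^2\ell_i(0)$ tends to $I$ in $L^1$, and hence so does its conditional mean. By R3, the conditional variance of $S_n$ is $H_n=I-J_n+o_p(1)$. In particular, $J_n$ is tight and its limits are at most $I$.

Put $s_a=\mathbb E[s\mid x_a]$. The conditional Lindeberg sum for $S_n-Z_n$ has expectation at most
$$
\sum_a\mathbb E\big[|s-s_a|^2\,\mathbf 1\{|s-s_a|>\epsilon\sqrt n\}\big]\to0 .
$$
Therefore $\mathbb Ee^{it^\top S_n}=\mathbb E\exp(it^\top Z_n-t^\top H_nt/2)+o(1)$. The left side tends to $e^{-|t|^2/2}$, which proves Equation 1 for every limit.

To control the Hessians near zero, bound each row's oscillation by the sum of its oscillations over all patterns. This sum does not involve the mechanism, so R2 and the law of large numbers apply. On shrinking neighborhoods, the observed-data Hessian is uniformly $-n\{J_n+o_p(1)\}$. Taylor expansion gives a local maximizer with $\sqrt n\hat\theta=J_n^{-1}Z_n+o_p(1)$. Likewise, the Hessian of $\bar Q_\infty$ is $-n\{I+o_p(1)\}$, and its gradient vanishes at $\hat\theta$ by R3. A second Taylor expansion gives the result. ∎

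**Proposition 3.6 (Adaptive least squares).** *Let $y_t=x_t^\top\theta+\varepsilon_t$, where $x_t\in\mathbb R^q$ is chosen from the past and $\varepsilon_t$ is standard normal given the past. Suppose that at a finite stopping time $V=\sum_tx_tx_t^\top$ satisfies $aI\preceq V\preceq(1+r)aI$ almost surely, for a constant $a>0$. Then the least-squares estimate satisfies*
$$
\mathbb E\,(\hat\theta-\theta)^\top V(\hat\theta-\theta)\le q\{1+b(r)\}.
$$
*No smaller constant works for all $q$. With the score and information normalized as below, all three parts of Theorem 3.1 hold for these designs.*

*Proof.* Put $J=V/\{(1+r)a\}$ and $Z=\sum_tx_t\varepsilon_t/\sqrt{(1+r)a}$, and let $J_t,Z_t$ be the partial sums. For fixed $u$, the stopped process $\exp(iu^\top Z_t+u^\top J_tu/2)$ is a bounded martingale. Its mean is one, which is equivalent to Equation 1. The quadratic form is $D_{\rm obs}$, so Proposition 3.2 gives the bound.

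Conversely, at $\theta=0$ a wave $A_l$ is realized by $q$ observations whose covariates are the columns of $\{(1+r)aA_l\}^{1/2}$. Every wave scheme used above is therefore an admissible design. ∎

## 4 Discussion

With a fixed pattern, the RIV determines the mean of the deviance. Under ignorability alone it determines a range, and Theorem 3.1 identifies that range for normal linear models with many parameters. Sequential mechanisms already fill it, although the upper bounds allow every MAR mechanism. Five limits qualify the results.

**G1. Sharpness is over models as well as mechanisms.** The models of Lemma 3.2 have many redundant cells, and most cells go unobserved even when little information is lost. The mechanisms are also tuned to the true parameter. A particular model, such as the saturated multivariate normal, may have a smaller range. In adaptive regression the full range occurs within the standard model.

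**G2. The characterization is first order in $q$ and assumes a bounded RIV.** Proposition 3.2 and the conservative test hold for every $q$. We do not claim that they are optimal for a fixed $q$.

**G3. Minimality is relative to a summary.** The critical value $C(\Omega)$ is smallest among continuous functions of the eigenvalue distribution and the largest eigenvalue. A rule that uses more of the RIV, the model, or the mechanism may do better.

**G4. Intermediate nested comparisons remain open.** We have sharp constants when all parameters are tested and when $o(q)$ are tested. When a fixed proportion is tested, $D_\perp\le D$ gives a valid bound that we do not claim is sharp.

**G5. Imputations are congenial and infinite in number.** Outside the normal linear model we also impute at the estimate and let $n\to\infty$ at fixed $q$.

The choice of correction therefore depends on how the data were collected. If the RIV has a nonrandom limit, Equation 1 forces the limiting score to be normal, and the trace is the right correction. If earlier answers govern later follow-up, unequal fractions of missing information leave room for a bias that the trace does not detect. Equation 7 bounds that bias using only the matrix that the analyst already computes.

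## 5 References

Abbasi-Yadkori, Y., Pál, D., & Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems*, *24*.

Ameur, Y. (2003). The Calderón problem for Hilbert couples. *Arkiv för Matematik*, *41*, 203–231.

Chan, K. W. (2022). General and feasible tests with multiply-imputed datasets. *The Annals of Statistics*, *50*(2).

Chérief-Abdellatif, B.-E., & Näf, J. (2026). *Asymptotics of nonparametric estimation under general non-monotone MAR missingness: A Bayesian approach*. arXiv:2603.23449.

de la Peña, V. H., Klass, M. J., & Lai, T. L. (2009). Theory and applications of multivariate self-normalized processes. *Stochastic Processes and Their Applications*, *119*, 4210–4227.

Deshpande, Y., Mackey, L., Syrgkanis, V., & Taddy, M. (2018). Accurate inference for adaptive linear models. *Proceedings of the 35th International Conference on Machine Learning*. arXiv:1712.06695.

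Groves, R. M., & Heeringa, S. G. (2006). Responsive design for household surveys: Tools for actively controlling survey errors and costs. *Journal of the Royal Statistical Society, Series A*, *169*, 439–457.

Lai, T. L., & Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *The Annals of Statistics*, *10*, 154–166.

Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *Proceedings of the 36th Conference on Learning Theory*.

Lin, L., Ying, M., Ghosh, S., Khamaru, K., & Zhang, C.-H. (2023). Statistical limits of adaptive linear models: Low-dimensional estimation and inference. *Advances in Neural Information Processing Systems*, *36*.

Louis, T. A. (1982). Finding the observed information matrix when using the EM algorithm. *Journal of the Royal Statistical Society, Series B*, *44*, 226–233.

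Löwner, K. (1934). Über monotone Matrixfunktionen. *Mathematische Zeitschrift*, *38*, 177–216.

Meng, X.-L., & Rubin, D. B. (1992). Performing likelihood ratio tests with multiply-imputed data sets. *Biometrika*, *79*, 103–111.

Rubin, D. B. (1976). Inference and missing data. *Biometrika*, *63*, 581–592.

Seaman, S., Galati, J., Jackson, D., & Carlin, J. (2013). What is meant by "missing at random"? *Statistical Science*, *28*, 257–268.

Shimodaira, H., & Maeda, H. (2018). An information criterion for model selection with missing data via complete-data divergence. *Annals of the Institute of Statistical Mathematics*, *70*, 421–438.

Waldman, M. (n.d.). *Model selection after multiple imputation: A deviance correction for AIC, BIC, and likelihood-ratio tests* [Manuscript, with AI co-authors]. https://marcus-waldman.github.io/mi-spectral/

Whitehouse, J., Wu, Z. S., & Ramdas, A. (2023). *Time-uniform self-normalized concentration for vector-valued processes*. arXiv:2310.09100.
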